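# Sparse Signal Recovery Using Randomly Pooled OLS: Conjugate Gradient Iteration Bounds on an Unknown Support

Claude

*Autonomous unpublished manuscript*

**Abstract**—Algorithms such as gOMP, mOLS and m²OLS select several atoms per iteration in order to correlate the residual with the whole dictionary less often. We propose a variant whose number of such scans is governed by the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of the unknown true atoms. Suppose that the $n$ atoms have norm at most one, the signal is $K$-sparse, and the relative noise is at most $\epsilon/2$. Suppose also that $\|\Phi z\|_2^2\ge\mu\|z\|_2^2$ up to sparsity $O((K/\mu)\log(1/\epsilon))$. No upper isometry bound is assumed. Given $K$ and $\mu$, the algorithm reaches relative residual $\epsilon$ in
$$O\big(\big[d+(1+\sigma_{d+1}/\sqrt\mu)\log(1/\epsilon)\big]\log n\big)$$
scans, for every $d$ at once, and reads $O((K/\mu)\log(1/\epsilon))$ individual atoms in expectation. The bracket has the form of the bound for conjugate gradients on a known support. We prove that it is optimal in the worst case among all randomized algorithms that scan and read, provided $K$ and $n$ may be polynomially large in the other parameters. We also prove a sublinear bound on arbitrary dictionaries. It shows that the classical active set method for the Lasso, with exact subproblem solutions and no deletions, is accelerated at a rate that depends only on the solution and the atoms it uses.

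**Index Terms**—Compressive sensing, orthogonal least squares, preselection, correlated dictionaries, active set methods, lower bounds

## I. INTRODUCTION

Consider the recovery of a $K$-sparse vector $x\in\mathbb R^n$, with unknown support $T$, from
$$y=\Phi x+e,$$
where the columns, or atoms, of $\Phi\in\mathbb R^{m\times n}$ have norm at most one. A greedy algorithm uses the dictionary in two ways. It *scans* it, by computing $\Phi^tu$ for a chosen vector $u$. It also *reads* individual atoms, in order to solve small least squares problems. For large $n$ the scans dominate the cost. We ask how many scans are needed, and which correlations in $\Phi$ decide that number.

If $T$ were known and $e=0$, conjugate gradients would reach relative residual $\epsilon$ in
$$O\Big(d+\frac{\sigma_{d+1}(\Phi_T)}{\sigma_K(\Phi_T)}\log\frac1\epsilon\Big)\tag{1}$$
iterations, for every $d<K$ [1]. Thus $d$ directions of strong correlation cost $d$ iterations, however strong they are. We show that a bound of this form survives when $T$ is unknown.

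### A. Greedy approaches

Orthogonal matching pursuit (OMP) and orthogonal least squares (OLS) add one atom per iteration. They need $O((K/\mu)\log(1/\epsilon))$ iterations under a lower sparse eigenvalue bound $\mu$ [2], [3]. On an arbitrary dictionary they reach excess squared error $\epsilon^2$ in $O(\|x\|_1^2/\epsilon^2)$ iterations [4].

StOMP [5], gOMP [6] and mOLS [7] add several atoms at a time. The m²OLS algorithm of Mukhopadhyay, Satpathi and Chakraborty [8] preselects $N$ atoms by correlation and keeps $L$ of them by the OLS rule. Its aim is to combine the speed of gOMP with the robustness that OLS shows on correlated dictionaries [9]. Its guarantee, however, needs a small restricted isometry constant and still allows $K$ iterations. The authors of [8] close by asking for an understanding of correlated dictionaries and for a refinement built on it.

Faster bounds are known, but the ones we are aware of do not adapt to the spectrum of $\Phi_T$.

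- CoSaMP [10] and accelerated homotopy [11] need an upper eigenvalue bound over all sparse supports. The rate of FISTA [12] involves $\|\Phi\|$.
- Ball acceleration [13] and recent work on matrix games [14] solve closely related problems in $\tilde O(\epsilon^{-2/3})$ passes or matrix-vector products, a worst-case rate.
- Clarkson's algorithm [15] takes $O(D\log n)$ passes when every subproblem has a solution determined by $D$ atoms.
- Analyses of working set methods [16]–[18] control termination, progress per outer iteration, or the size of the working set.

The lower bounds of [19]–[21] concern matrix-vector products alone, without free access to columns. A model that counts full and individual queries separately is studied in [22].

### B. Contributions of this paper

- We propose randomly pooled OLS (rpOLS). It keeps the two stages of m²OLS, but preselects at random and never discards a preselected atom. With its default parameter it reads, in expectation, about twice as many atoms as it selects (Lemma 3.1).
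- On every dictionary, rpOLS comes within $\epsilon^2$ of the objective value of any $x$ in $O((d+1+\sigma_{d+1}(\Phi_T)\|x\|_2/\epsilon)\log n)$ scans (Theorem 4.1). This holds for smooth convex losses, with or without an $\ell_1$ penalty. Given a bound on $\|x\|_1$ and a target value, the number of selected atoms is of the same order as in the OMP guarantee. For the classical active set method the factor $\log n$ disappears.
- Under a lower sparse eigenvalue bound $\mu$, rpOLS attains (1) up to a factor $\log n$, with $1+\sigma_{d+1}(\Phi_T)/\sqrt\mu$ as the ratio (Theorem 5.1). The atoms outside $T$ enter only through $\mu$ and $n$.
- Both terms of this bound are necessary for randomized algorithms with arbitrary scans, when $K$ and $n$ may be polynomially large (Theorem 6.1). With a budget of $n^{c}$ reads, for fixed $0<c<1$ and large $n$, the bounds match up to constants.
- On an explicit dictionary, gOMP, mOLS and m²OLS select no true atom in $K$ iterations, while rpOLS recovers the signal in $O(\log n\log K)$ scans (Proposition 6.1).

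## II. PRELIMINARIES

### A. Notation

- The atoms are $\phi_1,\dots,\phi_n$, with $n\ge2$ and $\|\phi_j\|\le1$. An unmarked norm is Euclidean.
- $z_\Lambda$ and $\Phi_\Lambda$ are restrictions to an index set $\Lambda$. The $i$th largest singular value is $\sigma_i(\cdot)$, taken to be zero beyond the rank.
- The objective is $F(z)=f(\Phi z)+\lambda\|z\|_1$, where $\lambda\ge0$ and $f$ is convex with $1$-Lipschitz gradient. We assume that $F$ attains its minimum on every coordinate subspace.
- An *estimate on* $\Lambda$ is a minimizer $z$ of $F$ among vectors supported in $\Lambda$. Its *residual* is $r=-\nabla f(\Phi z)$.
- In the *least squares case*, $f(v)=\frac12\|y-v\|^2$ and $\lambda=0$, so $r=y-\Phi z$.
- For an integer $d\ge0$, the *width* of $x$ is
$$w_d(x)=\inf_{\dim E\le d}\ \max_{u\perp E,\ \|u\|\le1}\ \sum_j|x_j|\,|\langle\phi_j,u\rangle|,$$
where $E$ ranges over subspaces of $\mathbb R^m$.

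### B. Lemmas

The next four lemmas are proved in Appendix A.

**Lemma 2.1.** Let $z,z'$ be estimates on $\Lambda\subseteq\Lambda'$, with residuals $r,r'$. Then $|\langle\phi_j,r\rangle|\le\lambda$ for $j\in\Lambda$, and:

(a) $\frac12\|r-r'\|^2\le F(z)-F(z')$.

(b) If $|\langle\phi_j,r\rangle|\ge\lambda+\theta$ for some $j\in\Lambda'$ and $\theta\ge0$, then $F(z)-F(z')\ge\theta^2/2$.

(c) For every $x$, $F(z)-F(x)\le\sum_j\big(x_j\langle\phi_j,r\rangle-\lambda|x_j|\big)$.

**Lemma 2.2.** If $x$ has support $T$, then
$$w_d(x)\le\min\big\{\sigma_{d+1}(\Phi_T)\|x\|,\ \|x\|_1/\sqrt{d+1}\big\}.$$

The following is a finite disjointification argument in the manner of Rosenthal [23].

**Lemma 2.3.** Let $V^0,\dots,V^{M-1}$ be index sets such that no index lies in more than $\nu\ge1$ of them. Let $h_k\in\mathbb R^n$ satisfy $\|(h_k)_{V^k}\|_1\ge\frac12\|h_k\|_1$. Then there is $I\subseteq\{0,\dots,M-1\}$ with $|I|\ge M/(32\nu)$ such that, for all real $\beta_k$,
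$$\Big\|\sum_{k\in I}\beta_kh_k\Big\|_1\ge\frac14\sum_{k\in I}|\beta_k|\,\|h_k\|_1 .$$

**Lemma 2.4.** Fix $h\in\mathbb R^m$. Under $\mathbb P_0$, a matrix has $n_0$ independent $\mathcal N(0,I_m)$ columns. Under $\mathbb P_1$, the vector $h$ is added to the column with a uniformly random index $J$. A deterministic adaptive procedure scans with orthonormal vectors $u_1,u_2,\dots$ and reads at most $Q\ge1$ columns. Let $A$ be an event determined by its observations, on which $\sum_t\langle h,u_t\rangle^2\le1$. Then
$$\mathbb P_1(A\text{ occurs and column }J\text{ is not read})\ge\mathbb P_0(A)-4\sqrt{Q/n_0}.$$

We also use two standard facts.

**Lemma 2.5** ([24, Lemma 1], [25, Theorem 9.2]). (a) A chi-square variable with at most $M$ degrees of freedom exceeds $5M$ with probability at most $\exp(-M)$.

(b) Let $\Gamma$ be $m\times n'$ with independent $\mathcal N(0,1/m)$ entries, where $n'\ge2$ and $m\ge Cs\ln n'$ for a suitable absolute constant $C$. With probability at least $0.99$, $\frac12\|v\|\le\|\Gamma v\|\le\frac32\|v\|$ for all $s$-sparse $v$.

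## III. PROPOSED ALGORITHM

The algorithm uses a threshold $\theta\ge0$ and a stopping rule, both functions of the current estimate $\hat x$. An index $j$ is a *violator* if $|\langle\phi_j,r\rangle|>\lambda+\theta$ for the current residual $r$. By Lemma 2.1, a selected index is never a violator.

**TABLE I: rpOLS Algorithm**

> **Input:** objective $F$, ratio $q\in(1,n]$ (by default $q=2$), threshold rule, stopping rule.
>
> **Initialize:** $k=0$, pool $S=\emptyset$, selected set $\hat T=\emptyset$, $\hat x=0$, counters $\ell_j=0$.
>
> **Repeat**
>
> 1. **Scan:** Denote the current $\hat T,\hat x,r,\theta$ by $T^k,x^k,r^k,\theta_k$. Compute $\Phi^tr^k$ and the set $V^k$ of violators. Stop if $V^k=\emptyset$.
> 2. **Preselect:** For each $j\in V^k$, increase $\ell_j$ by one. Independently, with probability $\min\{1,q^{\ell_j}/n\}$, read $\phi_j$ and add $j$ to $S$.
> 3. **While** $S$ contains a violator:
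>    - **Identify** the violator $j\in S$ for which the estimate on $\hat T\cup\{j\}$ has the least value of $F$, breaking ties by index.
>    - **Augment** $\hat T$ by $j$.
>    - **Estimate** $\hat x$ on $\hat T$, and **update** $r$ and $\theta$.
> 4. Set $k=k+1$.
>
> **Output:** $\hat x$. The stopping rule is tested at the start and after every update.

In the least squares case, identification is the OLS rule restricted to the violators in the pool. Thresholding correlations is as in StOMP [5], and multiplying the weight of a violator is Clarkson's idea [15]. Put
$$\nu=\lceil\ln n/\ln q\rceil .$$

**Lemma 3.1.** (a) Every index belongs to at most $\nu$ of the sets $V^k$.

(b) At termination, $\mathbb E|S|\le q\,(1+\mathbb E|\hat T|)$.

*Proof:* See Appendix A.

Our bounds on scans use only part (a), so they hold for every outcome of the random choices. In the least squares case, Gram–Schmidt updates on the pool cost $O(m|S||\hat T|)$ operations in total.

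## IV. SPARSE APPROXIMATION USING rpOLS ON ARBITRARY DICTIONARIES

Fix any $x\in\mathbb R^n$ and put $\Delta_k=F(x^k)-F(x)$, a nonincreasing sequence. We bound any $M$ for which
$$\Delta_k\ge\epsilon^2\quad\text{and}\quad\theta_k\|x\|_1\le\Delta_k/2\qquad(0\le k<M).\tag{2}$$
A long run must produce many nearly disjoint patterns of violation on the support of $x$. The residual moves little in total, so this forces a large width.

**1) The violators carry half of the mass.** Define
$$h_k(j)=x_j\langle\phi_j,r^k\rangle-\lambda|x_j| .$$
By Lemma 2.1(c), $\|h_k\|_1\ge\sum_jh_k(j)\ge\Delta_k$. The positive entries of $h_k$ therefore sum to at least $(\|h_k\|_1+\Delta_k)/2$. For $j\notin V^k$ we have $h_k(j)\le\theta_k|x_j|$, so these indices contribute at most $\Delta_k/2$ to that sum. Hence
$$\|(h_k)_{V^k}\|_1\ge\tfrac12\|h_k\|_1>0 .$$
In particular $V^k\ne\emptyset$. By Lemma 3.1(a), Lemma 2.3 applies and gives a set $I$ with $|I|\ge M/(32\nu)$.

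**2) Short vectors with large correlations.** Group the elements of $I$ into $P=\lfloor|I|/2\rfloor$ consecutive pairs $k_1<k_1'<k_2<k_2'<\cdots$, and put
$$u_i=(r^{k_i}-r^{k_i'})/\Delta_{k_i}.$$
Lemma 2.1(a) gives
$$\sum_i\|u_i\|^2\le2\sum_i\frac{\Delta_{k_i}-\Delta_{k_i'}}{\Delta_{k_i}^2}\le2\sum_i\Big(\frac1{\Delta_{k_i'}}-\frac1{\Delta_{k_i}}\Big)\le\frac2{\epsilon^2}.\tag{3}$$
For $\beta\in\mathbb R^P$ let $u(\beta)=\sum_i\beta_iu_i$. The penalty terms cancel in $h_{k_i}-h_{k_i'}$, so Lemma 2.3 yields
$$\sum_j|x_j|\,|\langle\phi_j,u(\beta)\rangle|=\Big\|\sum_i\beta_i\frac{h_{k_i}-h_{k_i'}}{\Delta_{k_i}}\Big\|_1\ge\frac14\|\beta\|_1 .\tag{4}$$

**3) Removing $d$ directions.** Let $E$ have dimension at most $d$, and let $w$ be the corresponding maximum in the definition of $w_d(x)$. Let $\Pi$ be the orthogonal projection of $\mathbb R^P$ onto $\{\beta:u(\beta)\perp E\}$. Its trace is at least $P-d$.

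Take $\beta=\Pi g$, with $g$ standard Gaussian. Since $0\le\Pi_{ii}\le1$,
$$\mathbb E\|\beta\|_1=\sqrt{2/\pi}\sum_i\sqrt{\Pi_{ii}}\ge\sqrt{2/\pi}\,(P-d).$$
Since $\Pi$ is a projection, (3) gives $\mathbb E\|u(\beta)\|^2\le2/\epsilon^2$. The left side of (4) is at most $w\|u(\beta)\|$. Taking expectations, and then the infimum over $E$, gives $P-d\le4\sqrt\pi\,w_d(x)/\epsilon$. As $M\le32\nu(2P+1)$, we conclude that
$$M<M^*:=64\nu\big(d+1+8w_d(x)/\epsilon\big).\tag{5}$$
This leads to the following theorem.

**Theorem 4.1.** Let $x\in\mathbb R^n$, $\epsilon>0$ and $d\ge0$ be arbitrary, and define $M^*$ by (5).

(a) With $\theta=0$ and no stopping rule, $F(x^k)<F(x)+\epsilon^2$ for all $k\ge M^*$. The iterates are held constant after termination.

(b) Suppose that numbers $B>0$ and $\tau$ are given, with $\|x\|_1\le B$ and $F(x)\le\tau$. Use $\theta=(F(\hat x)-\tau)/(2B)$, and stop when $F(\hat x)<\tau+\epsilon^2$. This rule is met within $M^*$ scans, and at most $8B^2/\epsilon^2+1$ atoms are selected.

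*Proof:* In both cases (2) holds until the stated accuracy is reached, so (5) bounds the number of scans.

In case (b) put $G=F(\hat x)-\tau$. By Lemma 2.1(b), a selection lowers $G$ by at least $G^2/(8B^2)$. While $G$ stays positive, each selection therefore raises $1/G$ by at least $1/(8B^2)$. Before the last selection, $1/G\le1/\epsilon^2$. ∎

By Lemma 2.2 with $d=\lfloor(B/\epsilon)^{2/3}\rfloor$, the number of scans is always $O(\nu(1+(B/\epsilon)^{2/3}))$. This is the exponent of [13], [14]. The bound improves with the spectrum of the true atoms. For example, if $\sigma_i(\Phi_T)=O(i^{-\alpha})$, it is $O(\nu(1+(\|x\|/\epsilon)^{1/(1+\alpha)}))$.

**Corollary 4.1.** Consider the active set method that starts from the empty set, adds every index with $|\langle\phi_j,r\rangle|>\lambda$, minimizes $F$ exactly over all indices added so far, and repeats. If $x^*$ minimizes $F$ and has support $T$, then for $k\ge128$,
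$$F(x^k)-F(x^*)\le\left(\frac{1024\,\sigma_{\lfloor k/128\rfloor}(\Phi_T)\,\|x^*\|}{k}\right)^2 .$$

*Proof:* Take $q=n$ and $\theta=0$, so that $\nu=1$. Every violator enters the pool, and the inner loop ends at a minimizer over the pool. By Lemma 2.1(a) all such minimizers have the same residual, so rpOLS reproduces the active set method. If $\Delta_k>0$, apply (5) with $\epsilon^2=\Delta_k$ and $d+1=\lfloor k/128\rfloor$, and use Lemma 2.2. ∎

The FISTA bound is $O(\|\Phi\|^2\|x^*\|^2/k^2)$. Corollary 4.1 replaces $\|\Phi\|$ by a singular value of the solution's own atoms, with an index that grows with $k$. The price is an exact solution of each subproblem.

## V. SIGNAL RECOVERY USING rpOLS IN THE PRESENCE OF NOISE

From now on we work in the least squares case, with $y\neq0$, and $\epsilon$ denotes a relative accuracy.

**Theorem 5.1.** Let $y=\Phi x+e$, where $x$ has support $T$ with $|T|\le K$. Let $0<\epsilon\le\frac12$ and $\|e\|\le\epsilon\|y\|/2$. Suppose that $\mu>0$ satisfies
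$$\|\Phi z\|^2\ge\mu\|z\|^2\ \text{ for all }(K+s_0)\text{-sparse }z,\qquad s_0=\big\lceil72(K/\mu)\ln(1/\epsilon)\big\rceil .\tag{6}$$
Run rpOLS with $\theta=\frac16\sqrt{\mu/K}\,\|r\|$, and stop when $\|r\|\le\epsilon\|y\|$. For every integer $d\ge0$, this rule is met within
$$16\nu\left[d+\Big(1+\frac{24\,\sigma_{d+1}(\Phi_T)}{\sqrt\mu}\Big)\Big\lceil\log_2\frac1\epsilon\Big\rceil\right]\tag{7}$$
scans. At most $s_0$ atoms are selected, at most $q(s_0+1)$ are read in expectation, and
$$\|\hat x-x\|\le\frac{3\epsilon\|y\|}{2\sqrt\mu}.\tag{8}$$
If $\min_{j\in T}|x_j|$ exceeds the right side of (8), then $T\subseteq\hat T$. If in addition $e=0$, then $\hat x=x$.

Applying Theorem 4.1 once for each halving of the residual would charge the $d$ directions at every halving. The proof below charges them only once.

### A. Proof of Theorem 5.1

By Lemma 2.1(b), each selection multiplies $\|r\|^2$ by at most $1-\mu/(36K)$. So at most $s_0$ atoms are selected, and Lemma 3.1(b) bounds the reads.

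At every stage $\Phi(x-\hat x)=r-e$, and (6) gives
$$\|x-\hat x\|\le(\|r\|+\|e\|)/\sqrt\mu .\tag{9}$$
Once the stopping rule is met, this proves (8) and the inclusion $T\subseteq\hat T$. If also $e=0$, then $r=0$, and (9) gives $\hat x=x$. It remains to prove (7).

**1) A single iteration.** Consider iterations $k=0,\dots,M-1$ at which a scan is made. Put $R_k=\|r^k\|$, so that $R_k>2\|e\|$. Let $c_k=\Phi_T^tr^k\in\mathbb R^T$, which vanishes on $T\cap T^k$. From (9) and $\langle y,r^k\rangle=R_k^2$,
$$\|x_{T\setminus T^k}\|\le\frac{3R_k}{2\sqrt\mu},\qquad\langle x_T,c_k\rangle=\langle y-e,r^k\rangle\ge\frac{R_k^2}2 .\tag{10}$$
Hence $\|c_k\|\ge\sqrt\mu R_k/3$.

Let $v_k$ agree with $c_k$ on $T\cap V^k$ and vanish elsewhere. Then
$$\|c_k-v_k\|\le\theta_k\sqrt K=\sqrt\mu R_k/6\le\|c_k\|/2 .$$
By Pythagoras, $\|v_k\|\ge\frac34\|c_k\|>0$, so $V^k\ne\emptyset$. By (10), $\langle x_T,v_k\rangle\ge R_k^2/4$. With $g_k=v_k/\|v_k\|$ and $X_k=\|x_{V^k}\|$, we obtain
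$$\langle g_k,c_k\rangle\ge\tfrac34\|c_k\|,\qquad R_k^2\le4X_k\|c_k\| .\tag{11}$$
Each $g_k$ is a unit vector supported in $V^k$. Lemma 3.1(a) therefore gives
$$\sum_k\langle g_k,b\rangle^2\le\nu\|b\|^2\qquad\text{for all }b\in\mathbb R^T.\tag{12}$$
This inequality takes the place of the orthogonality of successive gradients in conjugate gradients.

**2) The $d$ strongest directions.** Write $\sigma=\sigma_{d+1}(\Phi_T)$. Let $\Pi$ project $\mathbb R^T$ onto the leading $\min\{d,|T|\}$ right singular vectors of $\Phi_T$. Summing (12) over these vectors gives $\sum_k\|\Pi g_k\|^2\le\nu d$.

Call $k$ *regular* if $\|\Pi g_k\|\le\frac14$. At most $16\nu d$ iterations of the whole run are not regular. The vectors $b_k=c_k-\Pi c_k$ satisfy
$$\|b_k-b_l\|\le\sigma\|r^k-r^l\|\ \text{ for all }k,l,\qquad\langle g_k,b_k\rangle\ge\tfrac12\|c_k\|\ \text{ for regular }k.\tag{13}$$

**3) Windows of regular iterations.** Cut the regular iterations into consecutive windows of $16\nu$ each, leaving fewer than $16\nu$ over. For a window $W$ with first index $k'$ and last index $k''$, put $D_W^2=R_{k'}^2-R_{k''}^2$. By Lemma 2.1(a), any two residuals in $W$ differ by at most $D_W$ in norm.

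Let $C_W$ and $X_W$ be the root mean squares of $\|c_k\|$ and $X_k$ over $W$. Choose $l\in W$ with $\|c_l\|\le C_W$. By (13),
$$\tfrac12\|c_k\|\le|\langle g_k,b_l\rangle|+\sigma D_W\qquad(k\in W).$$
Take root mean squares and use (12). This gives $C_W/2\le C_W/4+\sigma D_W$, that is, $C_W\le4\sigma D_W$. Averaging the second inequality of (11) over $W$, with Cauchy–Schwarz, we get
$$R_{k''}^2\le16\,\sigma X_WD_W .\tag{14}$$

**4) Counting the windows.** Let $P=\lceil\log_2(1/\epsilon)\rceil$ and $\rho_p=2^{-p}\|y\|$. Iteration $k$ belongs to *epoch* $p\in\{0,\dots,P-1\}$ if $\rho_p/2<R_k\le\rho_p$. At most $P-1$ windows meet more than one epoch.

Consider the $n_p$ windows contained in a nonempty epoch $p$, and let $k_0$ be the first iteration of that epoch. Telescoping gives $\sum_WD_W^2\le\rho_p^2$. The violators of the epoch lie outside $T^{k_0}$, so Lemma 3.1(a) and (10) give
$$\sum_WX_W^2\le\frac{\nu}{16\nu}\|x_{T\setminus T^{k_0}}\|^2\le\frac{9\rho_p^2}{64\mu}.$$
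Summing (14) and applying Cauchy–Schwarz, we find $n_p\rho_p^2/4\le6\sigma\rho_p^2/\sqrt\mu$. Thus $n_p\le24\sigma/\sqrt\mu$, and
$$M\le16\nu d+16\nu\big(1+(P-1)+24P\sigma/\sqrt\mu\big),$$
which is (7). ∎

### B. Dictionaries with strong common factors

When all atoms lie near a low-dimensional subspace, $\mu$ is small and $s_0$ is pessimistic. A volume argument, related to [26], gives a better count.

**Corollary 5.1.** Let $y,x,e,\epsilon$ be as in Theorem 5.1. Let $P^\perp$ project onto the orthogonal complement of a subspace of dimension $d\ge1$, unknown to the algorithm. Suppose that $\|P^\perp\phi_j\|\le\rho\le1$ for all $j$. Suppose also that $\rho^{-1}P^\perp\Phi$ has restricted isometry constant at most $\frac12$ at order $K+s_1$, where
$$s_1=\lceil2d\ln(3/\rho)+864K\ln(1/\epsilon)\rceil .$$
With $\mu=\rho^2/2$, rpOLS selects at most $s_1$ atoms and attains (8) within $16\nu(d+43\lceil\log_2(1/\epsilon)\rceil)$ scans.

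*Proof:* Suppose that $\|r\|>\epsilon\|y\|$ after $s=s_1$ selections. Let $\eta_i$ be the distance of the $i$th selected atom from the span of the earlier ones. That selection multiplies $\|r\|^2$ by at most $1-\rho^2/(72K\eta_i^2)$. Hence
$$\sum_i\rho^2/\eta_i^2<144K\ln(1/\epsilon).$$
The Gram matrix of the selected atoms has trace at most $s$, and its $s-d$ smallest eigenvalues sum to at most $s\rho^2$. Its determinant therefore satisfies
$$\prod_i\eta_i^2\le\Big(\frac sd\Big)^d\Big(\frac{s\rho^2}{s-d}\Big)^{s-d}\le2^s\rho^{2(s-d)}\le(6\rho^2)^s .$$
The arithmetic-geometric mean inequality gives $\sum_i\rho^2/\eta_i^2\ge s/6$, a contradiction.

The proof of Theorem 5.1 now applies with $s_1$ in place of $s_0$, and $\sigma_{d+1}(\Phi_T)\le\|P^\perp\Phi_T\|\le\sqrt{3\mu}$. ∎

This bound on scans is independent of $\rho$. The corollary needs the atoms to be at comparable distances from the subspace, so it does not cover the hybrid dictionaries of [9] when their offsets vary widely.

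## VI. LOWER BOUNDS

A *scan-and-read algorithm* is given $y$ and all parameters. It learns about $\Phi$ only through adaptively chosen scans and reads, and it outputs $\hat x$ supported on atoms that it has read. Its scan vectors are arbitrary, and its randomness and computation are unlimited.

**Theorem 6.1.** There are absolute constants $c,C>0$ with the following property. Let $d\ge0$ be an integer, $\kappa\ge C$, $0<\epsilon\le c$, and
$$M_0=d+\sqrt\kappa\,\ln(1/\epsilon).$$
There exist $K\le CM_0^4$ and $\mu\ge1/\kappa$ such that the following holds whenever $Q\ge K$, $n\ge CQM_0^{14}$ and $m\ge CQ\ln n$.

For every scan-and-read algorithm with at most $cM_0$ scans and $Q$ reads, there is an instance $y=\Phi x+e$ such that:

1. $\|\phi_j\|\le1$ for all $j$, and $\|\Phi z\|^2\ge\mu\|z\|^2$ for all $Q$-sparse $z$;
2. $|T|=K$, $\sigma_{d+1}(\Phi_T)^2\le\kappa\mu$, and $\|e\|\le\epsilon\|y\|/2$;
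3. $\|y-\Phi\hat x\|>\epsilon\|y\|$ with probability at least $0.9$.

To compare the bounds, fix $c_0\in(0,1)$, allow $Q=\lfloor n^{c_0}\rfloor$ reads, and let $n$ be large. Run rpOLS with $q=n^{c_0/2}$, so that $\nu=\lceil2/c_0\rceil$. By Theorem 5.1 and Markov's inequality, it solves every instance satisfying items 1 and 2 in $O(M_0/c_0)$ scans, within the read budget with probability tending to one. In this regime the optimal number of scans is
$$\Theta\big(d+\sqrt\kappa\log(1/\epsilon)\big).$$

### A. Proof of Theorem 6.1

We use a chain, as in the classical lower bounds for linear equations [19]. Each link is spread over many atoms, which are hidden among irrelevant ones.

**1) Construction.** Let $M\ge\ln(1/\epsilon)$ be an integer. It exceeds any required absolute constant if $c$ is small. Put
$$\gamma=\frac{\ln(1/(3\epsilon))}M\in\Big[\frac1M,1\Big],\qquad\varsigma^2=\frac1{125M},\qquad a^2=\varsigma^2-\frac1\omega,$$
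where the integer $\omega\ge125M$ is chosen below. Define
$$b_1=\sqrt{\gamma(1+\gamma)},\qquad b_i=1+\gamma\ \ (2\le i\le M),\qquad b_i=2\ \ (M<i\le4M),$$
and let $B_i=b_1\cdots b_i$, with $B_0=1$.

Take $K=4M\omega$ disjoint blocks of $n_0=\lfloor n/K\rfloor$ indices, and choose one index independently and uniformly in each. These indices form $T$. They are divided, by block, into $4M$ *layers* of size $\omega$.

Let $\xi_0,\dots,\xi_{4M},g_1,\dots,g_n$ be independent $\mathcal N(0,I_m)$ vectors, and let $\bar g_i$ be the mean of the $g_j$ over layer $i$. Set
$$y=p_1=\varsigma\xi_0,\qquad p_{i+1}=a\xi_i-\bar g_i,\qquad h_i=b_ip_i-a\xi_i .$$
In *model* $i$, for $0\le i\le4M$, put $\phi_j=g_j+h_l$ if $j$ lies in a layer $l\le i$, and $\phi_j=g_j$ otherwise. The atoms of a layer $l\le i$ then have mean $b_lp_l-p_{l+1}$.

The hard instance is model $4M$, with $y$ and $\Phi$ divided by $3\sqrt m$.

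**2) Geometry.** Define the *formal norm* of a linear combination of the $\xi_i$ and $g_j$ by treating these vectors as orthonormal. A combination of $y$ and at most $Q$ atoms involves at most $4Q$ of them. By Lemma 2.5(b), there is an event $\mathcal E$ of probability at least $0.99$ on which all such combinations have rescaled norm between $\frac16$ and $\frac12$ of their formal norm.

Formally, the $p_i$ are orthogonal with norm $\varsigma$, and every atom has norm at most $2$. So on $\mathcal E$ the rescaled atoms have norm at most one.

In model $4M$, let $x_j=1/(\omega B_i)$ on layer $i$. Telescoping gives $e=y-\Phi x=p_{4M+1}/B_{4M}$. Thus, on $\mathcal E$,
$$\|e\|/\|y\|\le3\sqrt M\,8^{-M}\le\exp(-M)/2\le\epsilon/2 .$$

Split any $z\in\mathbb R^n$ into a part equal to $\zeta_i/\sqrt\omega$ on each layer $i$ and zero off $T$, and a remainder $z'$ that sums to zero on every layer. The squared formal norm of $\Phi z$ is
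$$\|z'\|^2+\omega\varsigma^2\chi(\zeta),\qquad\chi(\zeta)=b_1^2\zeta_1^2+\sum_{i=2}^{4M}(b_i\zeta_i-\zeta_{i-1})^2+\zeta_{4M}^2 .$$
For $b_i\ge1+\gamma$ we have $(b_i\zeta_i-\zeta_{i-1})^2\ge\gamma(1+\gamma)\zeta_i^2-\gamma\zeta_{i-1}^2$. Together with $b_i\le2$, this gives
$$\gamma^2\|\zeta\|^2\le\chi(\zeta)\le9\|\zeta\|^2 .$$
We now choose the parameters.

- If $d\le\sqrt\kappa\ln(1/\epsilon)$, take $M=\lfloor\sqrt\kappa\ln(1/(3\epsilon))/9\rfloor$ and $\omega=125M$. On $\mathcal E$, item 1 holds with $\mu=\gamma^2/36$, and $\sigma_1(\Phi_T)^2\le9/4\le\kappa\mu$.
- Otherwise take $M=\lfloor d/4\rfloor$ and $\omega=\lceil125M/\gamma^2\rceil$. On $\mathcal E$, item 1 holds with $\mu=1/36$. Restricting to $\zeta=0$ shows that $\sigma_{4M+1}(\Phi_T)^2\le1/4\le\kappa\mu$.

In both cases $\ln(1/\epsilon)\le M$, $cM_0\le M\le M_0$, $\omega\le126M^3$ and $\mu\ge1/\kappa$. Items 1 and 2 therefore hold on $\mathcal E$.

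In model $M$, by contrast, no algorithm succeeds on $\mathcal E$. Put $v=\sum_{i=0}^MB_ip_{i+1}$. Formally, $v$ is orthogonal to the mean of each of the first $M$ layers, and hence by symmetry to each of their atoms. It is also orthogonal to all other atoms. Summing a geometric series gives $\sum_{i=0}^MB_i^2\le(1+\gamma)^{2M}$. Testing the residual against $v$, we find for every $Q$-sparse $\hat x$, on $\mathcal E$, that
$$\|y-\Phi\hat x\|\ge\tfrac13(1+\gamma)^{-M}\|y\|>\epsilon\|y\| .\tag{15}$$

**3) One scan uncovers at most one layer.** We omit the rescaling here. Fix the random seed of the algorithm. We may assume that it makes exactly $M$ scans, with orthonormal vectors $u_1,\dots,u_M$.

*Stage* $t$ is the part of the run during which exactly $t$ scans have been answered. For $t<M$, the observations up to the end of stage $t$ determine $u_{t+1}$. For $1\le i\le4M$, let $t_i=\min\{i-1,M\}$, and let $\Pi_i$ project onto the span of $u_1,\dots,u_{t_i}$. Let $U_i$ be the event that no atom of layer $i$ has been read by the end of stage $t_i$. Write $\mathbb P_i$ for probability in model $i$.

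For every event $A$ determined by the $\xi_l$ and the observations up to the end of stage $t_i$, we claim that
$$\mathbb P_i(A\cap U_i)\ge\mathbb P_{i-1}(A)-\delta_i,\qquad\delta_i:=\mathbb P_{i-1}(\|\Pi_ih_i\|>1)+4\omega\sqrt{Q/n_0}.\tag{16}$$
To see this, intersect $A$ with $\{\|\Pi_ih_i\|\le1\}$ and add $h_i$ to the atoms of layer $i$ one at a time. At each step, condition on all randomness outside the current block. This fixes $h_i$, $y$ and all columns outside the block, because the later layers have not been shifted. Apply Lemma 2.4, including in the event that the previously shifted atoms of layer $i$ are unread. The $\omega$ steps together give (16).

Next we bound $\delta_i$. Its first term vanishes for $i=1$. For $i\ge2$, suppose that
$$\|\Pi_i\xi_i\|^2,\qquad\|\Pi_i\xi_{i-1}\|^2,\qquad\omega\|\Pi_i\bar g_{i-1}\|^2$$
are all at most $5M$. Then $\|\Pi_ih_i\|\le5\varsigma\sqrt{5M}=1$. We estimate these three quantities in model $i-1$, using Lemma 2.5(a).

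- The run is independent of $\xi_i$. So the first exceeds $5M$ with probability at most $\exp(-M)$.
- In model $i-2$ the run is independent of $\xi_{i-1}$. Also, $\Pi_i$ is determined by the end of stage $t_{i-1}$. By (16) for $i-1$, with probability at least $1-\exp(-M)-\delta_{i-1}$ the second is at most $5M$ and $U_{i-1}$ occurs.
- Condition on everything except the vectors $g_j$ of layer $i-1$. Until an atom of that layer is read, these vectors affect the run only through the scans. The values $\sqrt\omega\langle u_t,\bar g_{i-1}\rangle$ up to that time are therefore successive independent standard normal variables. So the probability that $U_{i-1}$ occurs and the third exceeds $5M$ is at most $\exp(-M)$.

It follows that $\delta_i\le\delta_{i-1}+3\exp(-M)+4\omega\sqrt{Q/n_0}$. Consequently,
$$\sum_{i=M+1}^{4M}\delta_i\le12M^2\big(3\exp(-M)+4\omega\sqrt{Q/n_0}\big)\le0.05,$$
since $M$ is large and $n\ge CQM_0^{14}$.

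**4) Conclusion.** Let $A$ be the event $\|y-\Phi\hat x\|>\epsilon\|y\|$. It is determined by the observations, because $\hat x$ uses only atoms that were read. By (15), $\mathbb P_M(A)\ge0.99$. For $i>M$ we have $t_i=M$, so (16) gives $\mathbb P_{4M}(A)\ge0.94$. Hence $\mathbb P_{4M}(A\cap\mathcal E)\ge0.93$. Averaging over the seed yields an instance in $\mathcal E$ that satisfies item 3. ∎

### B. Comparison with gOMP, mOLS and m²OLS

Preselecting the largest correlations does not give a bound like (7), even when the true atoms are orthonormal.

**Proposition 6.1.** Let $K\ge9$ and $N\ge L\ge1$. There are a dictionary of $n=K(N+1)$ unit atoms with $\Phi^t\Phi\succeq\frac1{32}I$, and a noiseless $K$-sparse signal with orthonormal true atoms, with the following property. With ties broken by index, gOMP (taking $N$ atoms per iteration), mOLS (taking $L$) and m²OLS select no true atom in $K$ iterations.

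On the same instance, Theorem 5.1 with $\epsilon=1/(9\sqrt K)$ gives exact recovery in $O(\log n\log K)$ scans and $O(K\log K)$ expected reads.

*Proof:* Take orthonormal vectors $\phi_i,z_i,g_{il}$ for $i\le K$ and $l\le N$. The true atoms are the $\phi_i$, and $y=K^{-1/2}\sum_i\phi_i$. Add $K$ consecutively numbered groups of atoms
$$\psi_{il}=ay+b(z_i+g_{il}),\qquad a=2/\sqrt K,\qquad b^2=(1-a^2)/2>1/4 .$$

Let $v$ and $\zeta$ be coefficients on the true and added atoms. Put
$$A=\Big\|v+aK^{-1/2}\Big(\sum_{i,l}\zeta_{il}\Big)\mathbf 1\Big\|,\qquad Z^2=\sum_i\Big(\sum_l\zeta_{il}\Big)^2 .$$
The corresponding combination has squared norm $A^2+b^2Z^2+b^2\|\zeta\|^2$, and $\|v\|\le A+2Z$. This gives the eigenvalue bound.

For gOMP set $L=N$. Suppose that the selected set consists of $L$ atoms from each of the first $k<K$ groups, and put $R=\|r^k\|^2>0$. By symmetry the selected atoms have equal coefficients. The normal equations then give the following correlations with $r^k$.

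| Unselected atom | Correlation | Distance from the selected span |
|---|---|---|
| in an unused group | $aR$ | at most $1$ |
| in a used group | $aR/(L+1)$ | at least $b$ |
| true atom | $aR/2$ | at least $\sqrt{1-1/K}$ |

The atoms of the unused groups tie with each other. They beat all other atoms, both in correlation and in the OLS score, which is correlation divided by distance. Each algorithm therefore selects $L$ atoms of group $k+1$, and the claim follows by induction. ∎

## VII. CONCLUSION AND FUTURE WORK

When the preselected set of m²OLS is sampled from the violators and retained, no atom can violate more than $\nu$ times. This yields iteration bounds of conjugate gradient type, governed by the spectrum of the unknown support. Under a lower sparse eigenvalue bound, they are optimal up to constants in the regime of Section VI.

Several questions remain. We do not know whether the factor $\log n$ is necessary when the number of reads is proportional to the number of selected atoms. The lower bound uses supports of size up to $O(M_0^4)$ and does not exclude better bounds for smaller $K$. Our results count scans and reads in exact arithmetic. The constants have not been optimized, and we report no experiments.

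## APPENDIX A: PROOF OF LEMMAS

### A. Lemma 2.1

Optimality on $\Lambda$ gives $|\langle\phi_j,r\rangle|\le\lambda$ for $j\in\Lambda$, and $\langle\Phi z,r\rangle=\lambda\|z\|_1$. The same holds for $z'$ on $\Lambda'$. A convex function with $1$-Lipschitz gradient satisfies [27, Theorem 2.1.5]
$$f(\Phi z)\ge f(\Phi z')-\langle r',\Phi z-\Phi z'\rangle+\tfrac12\|r-r'\|^2 .$$
Since $\langle r',\Phi z\rangle\le\lambda\|z\|_1$, this proves (a).

In (b), $\|r-r'\|\ge|\langle\phi_j,r-r'\rangle|\ge\theta$, and (a) applies. Part (c) follows from the convexity inequality $f(\Phi x)\ge f(\Phi z)-\langle r,\Phi x-\Phi z\rangle$. ∎

### B. Lemma 2.2

Let $E$ be spanned by the leading $d$ left singular vectors of $\Phi_T$, or be its range if the rank is smaller. For a unit vector $u\perp E$,
$$\sum_j|x_j||\langle\phi_j,u\rangle|\le\|x\|\,\|\Phi_T^tu\|\le\sigma_{d+1}(\Phi_T)\|x\| .$$
For the second bound, apply the same argument to the columns $\sqrt{|x_j|}\,\phi_j$ with coefficients $\sqrt{|x_j|}$. That matrix has squared Frobenius norm at most $\|x\|_1$. Its $(d+1)$st singular value is therefore at most $\sqrt{\|x\|_1/(d+1)}$. ∎

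### C. Lemma 2.3

Put each $k$ into a set $I_0$ independently with probability $1/(16\nu)$. Let $O_k=\bigcup_{l\in I_0\setminus\{k\}}V^l$. Given $k\in I_0$, each index lies in $O_k$ with probability at most $1/16$. By Markov's inequality, with conditional probability at least $\frac12$,
$$\|(h_k)_{O_k}\|_1\le\|h_k\|_1/8 .$$
Let $I$ consist of the $k\in I_0$ with this property. For some outcome, $|I|\ge M/(32\nu)$.

The sets $W_k=V^k\setminus O_k$, for $k\in I$, are disjoint, and $W_l\subseteq O_k$ for $l\ne k$. Restricting the sum to these sets gives
$$\Big\|\sum_{k\in I}\beta_kh_k\Big\|_1\ge\sum_{k\in I}|\beta_k|\big(\|(h_k)_{W_k}\|_1-\|(h_k)_{O_k}\|_1\big)\ge\Big(\frac12-\frac18-\frac18\Big)\sum_{k\in I}|\beta_k|\|h_k\|_1 .\qquad∎$$

### D. Lemma 2.4

Halt the procedure before any scan that would make $\sum_t\langle h,u_t\rangle^2$ exceed one. This does not affect $A$. For each column $j$, put
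$$Y_j=\prod_t\exp\big(\langle h,u_t\rangle\langle\phi_j,u_t\rangle-\tfrac12\langle h,u_t\rangle^2\big),$$
where the product runs over the scans made while $j$ is unread.

Under $\mathbb P_0$, given the past, the new scan values of the unread columns are independent standard normal variables. Successive conditioning gives $\mathbb E_0Y_j=1$, $\mathbb E_0Y_jY_l=1$ for $j\ne l$, and $\mathbb E_0Y_j^2\le\exp(1)<4$.

On observations in which $j$ is never read, $Y_j$ is the likelihood ratio of the case $J=j$ to $\mathbb P_0$. The probability in the lemma therefore equals
$$\mathbb E_0\Big[\mathbf 1_A\frac1{n_0}\sum_{j\text{ unread}}Y_j\Big]\ge\mathbb P_0(A)-\mathbb E_0\Big|\frac1{n_0}\sum_jY_j-1\Big|-\frac1{n_0}\mathbb E_0\sum_{j\text{ read}}Y_j .$$
The first subtracted term is at most $2/\sqrt{n_0}$, because the $Y_j$ are uncorrelated. By Cauchy–Schwarz, the second is at most $n_0^{-1}(Q\sum_j\mathbb E_0Y_j^2)^{1/2}\le2\sqrt{Q/n_0}$. ∎

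### E. Lemma 3.1

Write $\pi_\ell=\min\{1,q^\ell/n\}$. The pool contains no violator at the time of a scan, and $\pi_\nu=1$. This proves (a).

For (b) we defer the random decisions, as in [28]. Let coin $(j,\ell)$, which shows heads with probability $\pi_\ell$, decide admission at the $\ell$th appearance of $j$ in a set $V^k$. Let $A_{j,\ell}$ be the event that this appearance occurs. The coin is independent of that event, so
$$\mathbb E|S|=\sum_{j,\ell}\pi_\ell\,\mathbb P(A_{j,\ell})\le q+q\sum_{j,\ell}\pi_\ell\,\mathbb P(A_{j,\ell+1}).\tag{17}$$

Now simulate the run with full knowledge of $\Phi$, leaving each coin face down when it is tossed. Whenever the algorithm tests the pool for a violator, list all current violators in the dictionary in the order of the identification rule. Go down the list, turning over any face-down coin, and select the first atom whose coin shows heads. If the list is exhausted, the inner loop ends, and the list is the next set $V^k$.

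This reproduces the run, because an unselected atom is in the pool exactly when it has a face-down coin showing heads. The decision to turn a coin depends only on coins turned earlier, and the heads turned correspond exactly to the selections. Thus
$$\sum_{j,\ell}\pi_\ell\,\mathbb P\big(\text{coin }(j,\ell)\text{ is turned}\big)=\mathbb E|\hat T| .$$
On $A_{j,\ell+1}$, the index $j$ was on an exhausted list after coin $(j,\ell)$ had been tossed, so that coin was turned. The last sum in (17) is therefore at most $\mathbb E|\hat T|$. ∎
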